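\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}

\title{\LARGE\bf Dual Control of a Finite Family of Linear Systems\\
by Linear Programming, up to a Polynomial Factor in the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time linear system that is one of $N$ given models,
with bounded actuator and sensor noise and polyhedral constraints on a
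finite horizon. A good controller must probe this system while regulating
it. We show that the best such controller can be matched in expected
polynomial time if the noise is reduced by a polynomial factor. Given a
noise level $\delta$, our algorithm either proves that no causal controller
keeps the constraints, or returns one that keeps them at the level
$\delta/(12nN)^7$, where $n$ counts the scalar inputs and outputs on the
horizon. No excitation, stability or structural condition is used. When the
state is measured and also subject to additive disturbances, the factor is
multiplied by a bound on the system matrices and by the known-model
disturbance gain $\kappa$. For stabilizable time-invariant models, a
terminal constraint and a long enough horizon then give constraint
satisfaction for all time and input-to-state stability, without a common
stabilizing gain. Unless $\mathrm{P}=\mathrm{NP}$, the factor cannot be
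lowered to $N^{1-\varepsilon}$, and $\kappa$ cannot be replaced by
$\kappa^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

A controller that has to respect hard constraints with an unknown model
faces a circular difficulty. The inputs that are safe depend on what it will
learn later, and what it will learn depends on the inputs. This is the dual
control problem of Feldbaum \cite{Feldbaum}. Its exact solution is a dynamic
game on information states, which is rarely computable.

Adaptive Model Predictive Control (MPC) usually breaks the circle by planning
as if nothing more will be learned \cite{Tanaskovic,Lorenzen}. Leurent, Efimov
and Maillard \cite{LEM} give a complete scheme of this kind, made of a
confidence set for the parameters, an interval predictor and a dual-mode
controller. It requires persistence of excitation, a Metzler nominal matrix,
one terminal feedback for all parameters, and a feasible open-loop plan. When
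these requirements fail, the user cannot tell whether the method or the
problem is at fault. Scenario-tree MPC \cite{Scokaert,Lucia} does plan for
future information, but the designer prescribes when it arrives. For finitely
many models, inputs that separate them can be found by mixed-integer
programming \cite{Scott}, and exploration can be combined with constrained
control by bilinear programming \cite{Rutledge}.

Less is known about the distance to the best adaptive controller. Rantzer
\cite{Rantzer} bounds the optimal $\ell_2$ gain of a finite family from above
by Riccati inequalities, and Ho \cite{Ho} finds the exact minimax value for a
scalar plant. The bounds in \cite{ChenHazan,CGHM,Zhang} describe the cost of
learning to stabilize over whole classes of systems. They do not say how hard
a given family is. We know of no polynomial-time design whose guarantee is
relative to the best causal controller for the family at hand.

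The aim of this work is to give such a design for a finite list of
discrete-time linear models. \emph{If any causal controller keeps the
constraints under actuator and sensor noise of size $\delta$, then a
controller computed by linear programming keeps the same constraints under
noise smaller by a polynomial factor.} The factor depends only on the number
of models and the length of a trajectory. It does not depend on how unstable
or how similar the models are. A bound on a worst-case polyhedral cost is a
constraint, so the optimal dual cost is matched as well.

The reason is that a controller can imitate actuator and sensor noise. Any
closed-loop behavior that would tell two models apart can therefore be
produced on purpose, and small multiples of all such experiments can be run
at once. Up to a polynomial factor there is then a single earliest schedule
at which information can safely arrive, and we compute it as a fixed point.
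Disturbances on the state cannot be imitated. They cost an extra factor,
which we prove to be essentially unavoidable in polynomial time.

Several ingredients are classical. We discard falsified models as in
\cite{Safonov}, combine finitely many trajectories as in vertex and
disturbance feedback \cite{Gutman,Goulart}, and view a closed loop as a
causal projection onto the graph of the plant \cite{GS}. The fixed-point
iteration resembles the computation of end components of Markov decision
processes \cite{deAlfaro}.

The problem is stated in Section~\ref{sec:problem}.
Section~\ref{sec:estimation} introduces the residuals used for estimation.
Section~\ref{sec:prediction} computes the schedule and derives a linear
condition that every safe controller implies. Section~\ref{sec:control}
turns this condition into a controller and contains the main result, followed
by its extensions to state disturbances and to an infinite horizon.
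Section~\ref{sec:examples} gives examples that limit all polynomial-time
methods.

\section*{Notation}

We write $[n]=\{1,\dots,n\}$. The maximum norm is $|\cdot|$ and its induced
norm is $\|\cdot\|$. Subscripts $1$ and $2$ indicate the $\ell_1$ and
Euclidean norms, and $\dist$ is the Euclidean distance. The coordinate
vectors are $\mathbf e_l$. The subscript $\le k$ keeps the entries of a
vector, or the rows of a matrix, whose index is at most $k$.

\section{Problem Statement}\label{sec:problem}

For an unknown index $i\in\Theta=[N]$, the system is
\begin{equation}\label{eq:system}
\begin{aligned}
x(t+1)&=A_i(t)x(t)+B_i(t)v(t)+f_i(t)+\omega(t),\\
v(t)&=u(t)+\zeta(t),\qquad y(t)=C_i(t)x(t)+\nu(t),
\end{aligned}
\end{equation}
for $0\le t\le H$. Here $u(t)\in\R^q$ is the commanded input, $v(t)$ is the
applied input and $y(t)\in\R^{p}$ is the measurement. The sampled form of
the system in \cite{LEM}, with a finite parameter set and actuator noise, is
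an example. At the \emph{noise level} $\delta$, the signals $\zeta$ and $\nu$
are arbitrary subject to $|\zeta(t)|,|\nu(t)|\le\delta$. We distinguish two
cases:
\begin{itemize}
\item \emph{matched}: $\omega=0$ and $x(0)=x_i^0$;
\item \emph{unmatched}: $C_i=I$, $|\omega(t)|\le\delta$ and
$|x(0)-x_i^0|\le\delta$.
\end{itemize}

\begin{assumption}\label{as:data}
The data $A_i,B_i,C_i,f_i,x_i^0$ are given and rational. For each $i$, the
states $x(0),\dots,x(H)$ and the applied inputs $v(0),\dots,v(H-1)$ are
constrained jointly by a given list of rational linear inequalities.
\end{assumption}

This assumption is in force throughout. Apart from the running time, we only
use that the constraints are convex.

Put $n=p(H+1)+qH$ and list the signals in chronological order:
\begin{align*}
m&=(y(0),u(0),\dots,u(H-1),y(H))\in\R^n,\\
z&=(C_ix(0),v(0),\dots,v(H-1),C_ix(H))\in\R^n.
\end{align*}
The controller sees $m$, while $z$ is the true trajectory. Let $I_y$ and $I_u$
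be the sets of output and input coordinates, so that $1,n\in I_y$. The true
trajectories of model $i$ with $\omega=0$ and $x(0)=x_i^0$ form an affine
subspace $\cG_i$. We denote its direction by $\cG_i^0$ and the orthogonal
projection onto it by $\pr_i$. On $\cG_i$, each output coordinate is an affine
function of the earlier input coordinates. In both cases the states are
affine functions of $z$, so the constraints read $z\in\cC_i$ for a polyhedron
$\cC_i$.

A \emph{controller} is any rule that gives $m_k$, for $k\in I_u$, as a
function of $m_1,\dots,m_{k-1}$. No regularity or computability is required.
A vector $m$ that obeys the rule is a \emph{play}. The controller is
\emph{$\delta$-safe} if the constraints hold for every model and all noise of
level $\delta$. In the matched case this means that, for every play $m$ and
every $i$,
\begin{equation}\label{eq:safe}
z\in\cG_i,\quad |m-z|\le\delta\quad\Longrightarrow\quad z\in\cC_i.
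\end{equation}
Indeed, the noise determined by $m-z$ produces exactly the pair $(m,z)$.

\subsection{Problem}

We look for a \emph{$\Gamma$-approximate design}. This is an algorithm that,
given the data and a rational $\delta>0$, either reports correctly that no
controller is $\delta$-safe, or returns a $(\delta/\Gamma)$-safe controller.
Bisection on $\delta$ then locates the largest tolerable noise level, in any
prescribed range, within a factor $2\Gamma$.

We treat the matched case until the end of Section~\ref{sub:main}, and use
the constants
\begin{equation}\label{eq:constants}
\begin{gathered}
\tau=\frac{\delta}{4n},\qquad \eta=\frac{\tau}{12nN^3},\qquad
\mu=\frac1{48n},\\
\alpha=\frac1{336n^2N^3},\qquad \Gamma=(12nN)^7.
\end{gathered}
\end{equation}

\section{Model Estimation}\label{sec:estimation}

The space $\cG_i^0$ is defined by one equation for each $k\in I_y$, which
expresses $z_k$ through earlier coordinates. Apply the Gram--Schmidt process
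to these equations in increasing order of $k$. Multiply each resulting row by
a positive rational number that puts its Euclidean norm in $[1,1+\alpha]$.
This takes polynomial time and gives a rational matrix $R_i$ with orthogonal
rows indexed by $I_y$. Define the \emph{residual}
\[
r_i(m)=R_i(m-z),\qquad z\in\cG_i,
\]
which does not depend on the choice of $z$. Up to the rounding, it is the
normalized innovation sequence of least squares. Its entry $r_{i,k}(m)$
depends only on $m_{\le k}$ and is strictly increasing in $m_k$. Moreover,
\begin{equation}\label{eq:dist}
\dist(m,\cG_i)\le|r_i(m)|_2\le2\dist(m,\cG_i).
\end{equation}
For a threshold $\sigma$, the confidence set after coordinate $k$ is
\begin{equation}\label{eq:confidence}
\hat\Theta_k=\{j\in\Theta:\ |r_j(m)_{\le k}|\le\sigma\}.
\end{equation}

We need to compare the residuals of two models. Call a matrix $\Psi$, with
rows indexed by $[n]$ and columns by $I_y$, \emph{causal} if $\Psi_{kl}=0$
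for $k<l$. Then $R_j\Psi$ is lower triangular for every $j$.

\begin{proposition}\label{prop:align}
Let $\Psi$ be causal with $R_i\Psi=I$, and let $j\in\Theta$ and $k\in I_y$.
Let $L$ be the block of $R_j\Psi$ with both indices at most $k$, and put
\[
E=(R_j)_{\le k}-L(R_i)_{\le k},\qquad \gamma=\|E\|_2.
\]
Then $\|L\|_2\le2(1+\gamma)$. If $\gamma\le1/2$, every row of $L-I$ has
Euclidean norm at most $6\gamma+\alpha$.
\end{proposition}

\begin{proof}
Write $(R_i)_{\le k}=D_iO_i$, where $O_i$ has orthonormal rows and $D_i$ is
diagonal with entries in $[1,1+\alpha]$. Do the same for $j$. The matrix
$\tilde L=D_j^{-1}LD_i$ satisfies $\tilde LO_i=O_j-D_j^{-1}E$. Its singular
values therefore lie in $[1-\gamma,1+\gamma]$, and the first claim follows.

Let $\gamma\le1/2$. The singular value decomposition gives
$\|\tilde L^\top-\tilde L^{-1}\|_2\le3\gamma$. The matrix $\tilde L$ is lower
triangular. Its diagonal is positive, because
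$(R_j\Psi)_{ll}=(R_j)_{ll}/(R_i)_{ll}$. Above the diagonal,
$\tilde L^\top-\tilde L^{-1}$ coincides with $\tilde L^\top$. On the
diagonal, $|\tilde L_{ll}-1|\le|\tilde L_{ll}-1/\tilde L_{ll}|$. Hence row $l$
of $\tilde L-I$ is no longer than column $l$ of
$\tilde L^\top-\tilde L^{-1}$, which has length at most $3\gamma$. To
conclude, use
\[
L-I=D_j(\tilde L-I)D_i^{-1}+(D_jD_i^{-1}-I).\qedhere
\]
\end{proof}

\section{State Prediction}\label{sec:prediction}

We predict one measured trajectory for each model. Two predictions must
coincide until the two models can be told apart.

\subsection{Design of the information schedule}

Let $\cD_i$ be the polyhedron of all $m\in\R^n$ such that
\begin{equation}\label{eq:D}
|r_i(m)|\le2\tau,\qquad
\pr_i\bigl(m\pm\tfrac{\delta}{2}\mathbf e_l\bigr)\in\cC_i
\quad\forall l\in[n].
\end{equation}

\begin{proposition}\label{prop:D}
1) Every play $m$ of a $\delta$-safe controller with $|r_i(m)|\le2\tau$
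belongs to $\cD_i$. 2) If $m\in\cD_i$, $z\in\cG_i$ and
$|z-m|_1\le\delta/2$, then $z\in\cC_i$.
\end{proposition}

\begin{proof}
1) By \eqref{eq:dist}, $\dist(m,\cG_i)\le2\tau\sqrt n\le\delta/2$. The
projections in \eqref{eq:D} are thus within $\delta$ of $m$, and
\eqref{eq:safe} applies. 2) The point $z=\pr_i(z)$ is a convex combination of
these projections.
\end{proof}

A \emph{schedule} is an array $T=(T_{ij})_{i\ne j}$ with entries in
$I_y\cup\{\infty\}$. The entry $T_{ij}$ is the coordinate by which model $j$
should be discarded when model $i$ is true. Let $\cM(T)$ be the polyhedron of
families $\mathbf m=(m^1,\dots,m^N)$ such that
\begin{equation}\label{eq:M}
m^i\in\cD_i,\qquad m^i_k=m^j_k\quad\text{for all }k<T_{ij}.
\end{equation}
Define a new schedule $F(T)$ by letting $F(T)_{ij}$ be the least $k\in I_y$
for which some $\mathbf m\in\cM(T)$ satisfies
\begin{equation}\label{eq:witness}
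|r_{i,k}(m^i)-r_{j,k}(m^i)|>\eta.
\end{equation}
The value is $\infty$ if there is no such $k$. Evaluating $F$ takes at most
$2nN^2$ linear programs.

If $T\le T'$ entrywise, then $\cM(T')\subset\cM(T)$, and so
$F(T)\le F(T')$. Start from the smallest schedule, whose entries all equal
$1$, and iterate $F$. The iterates are nondecreasing, so within $nN^2$ rounds
they reach a fixed point $\hat T$. For each pair with $\hat T_{ij}<\infty$ we
keep a \emph{witness} $\mathbf w_{ij}\in\cM(\hat T)$ that satisfies
\eqref{eq:witness} at $k=\hat T_{ij}$.

\subsection{A linear condition for feedback}

The predictions must also leave room to react to noise. For each $l\in I_y$
we ask for two families $\mathbf g_l^+,\mathbf g_l^-\in\cM(\hat T)$ such that,
for all $i$,
\begin{equation}\label{eq:LP}
\begin{gathered}
(g_l^{+,i})_k=(g_l^{-,i})_k\quad\text{for }k<l,\\
|r_i(g_l^{\pm,i})\mp\tau\mathbf e_l|\le N\eta.
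\end{gathered}
\end{equation}
This is a linear feasibility problem.

\begin{theorem}\label{thm:necessary}
If a $\delta$-safe controller exists in the matched case, then \eqref{eq:LP}
is feasible for every $l\in I_y$.
\end{theorem}

\begin{proof}
Fix such a controller. We extract a schedule $T^*$ from it and show that
$\hat T\le T^*$.

\emph{1) The schedule of the controller.} For $s>0$, let $T_{ij}(s)$ be the
least $k\in I_y$, or $\infty$, for which some play $m$ satisfies
\[
|r_i(m)_{\le k}|\le s,\qquad |r_{i,k}(m)-r_{j,k}(m)|>\eta.
\]
Each of the $N(N-1)$ entries is nonincreasing in $s$ and changes at most $n$
times. The $nN^2+1$ levels $\tau,\tau+N\eta,\dots,\tau+nN^3\eta$ lie in
$[\tau,2\tau]$. Two consecutive levels $s$ and $s'=s+N\eta$ therefore give
the same schedule, which we call $T^*$.

For each $k$, join $i$ and $j$ by an edge if $\max\{T^*_{ij},T^*_{ji}\}>k$.
Call the connected components the \emph{classes at $k$}. Every class at $k$
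is contained in a class at $k-1$.

\emph{2) Building families in $\cM(T^*)$.} We construct $m^1,\dots,m^N$ one
coordinate at a time. All members of a class at $k$ receive the same $k$th
coordinate, and by induction they have the same past. If $k\in I_u$, we take
the value given by the controller. If $k\in I_y$, we choose a \emph{leader}
$i$ in the class and any value for which $|r_{i,k}|\le s$. We claim that every
member $j$ of the class then satisfies
\begin{equation}\label{eq:class}
|r_{j,k}-r_{i,k}|\le(N-1)\eta,
\end{equation}
and hence $|r_{j,k}|\le s'$.

By induction, the earlier residuals of all members are bounded by $s'$. Fix
the common past, and regard $r_{j,k}$ as an increasing affine function $h_j$
of the $k$th coordinate. Every value of this coordinate extends to a play.
Consider an edge $\{a,b\}$ of the class such that $|h_a|\le s'-\eta$ at the
chosen value.

If $T^*_{ab}>k$, the identity $T^*=T(s')$ gives $|h_a-h_b|\le\eta$ at that
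value. Otherwise $T^*_{ba}>k$, and the same inequality holds on the whole
interval $\{|h_b|\le s'\}$. At the two ends of this interval we have
$h_a\le-s'+\eta$ and $h_a\ge s'-\eta$. Since $h_a$ is increasing, the interval
contains the chosen value. So $|h_a-h_b|\le\eta$ there in both cases.
Following a path of at most $N-1$ edges from the leader proves
\eqref{eq:class}.

Each $m^i$ obtained in this way is a play with $|r_i(m^i)|\le s'\le2\tau$. It
lies in $\cD_i$ by Proposition~\ref{prop:D}. If $k<T^*_{ij}$, then $i$ and $j$
are in the same class at $k$. Hence $\mathbf m\in\cM(T^*)$.

\emph{3) Comparison with $\hat T$.} Suppose that $T^*_{ij}=k<\infty$. Since
$T^*=T(s)$, a play $m$ as in step 1 exists at the level $s$. In step 2, let
$i$ lead its class and follow $m$ up to coordinate $k$. Give the leader a zero
residual in all other choices. The resulting family satisfies
\eqref{eq:witness}. Thus $F(T^*)\le T^*$. By monotonicity, all iterates of $F$
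from the smallest schedule stay below $T^*$. So $\hat T\le T^*$ and
$\cM(T^*)\subset\cM(\hat T)$.

\emph{4) Solving \eqref{eq:LP}.} In step 2, let the smallest index lead each
class. Give it the residual $\pm\tau$ at coordinate $l$ and zero elsewhere.
The two families agree before $l$, and \eqref{eq:class} gives the second line
of \eqref{eq:LP}.
\end{proof}

\section{Robust Control}\label{sec:control}

\subsection{The adaptive controller}\label{sub:main}

Suppose that \eqref{eq:LP} has been solved for all $l$. Let $\mathbf c$ be the
average of all the families $\mathbf g_l^\pm$. Let $\Phi^i$ be the causal
matrix with columns
\[
\Phi^i\mathbf e_l=(g_l^{+,i}-g_l^{-,i})/(2\tau),\qquad l\in I_y.
\]
By \eqref{eq:LP}, the entries of $R_i\Phi^i-I$ are at most $1/(12n)$ in
absolute value. Therefore
\begin{equation}\label{eq:inverse}
\|(R_i\Phi^i)^{-1}\|\le2,\qquad |r_i(c^i)|\le N\eta.
\end{equation}
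Since $R_i\Phi^i$ is triangular, $\Phi^i_{ll}\ne0$ for $l\in I_y$. The matrix
$\Psi^i=\Phi^i(R_i\Phi^i)^{-1}$ is causal and satisfies $R_i\Psi^i=I$.

Next we merge all experiments into one reference. Let $\cB$ be the list of
families
\begin{equation}\label{eq:list}
\mathbf c,\quad \mathbf c+\mu(\mathbf w_{ij}-\mathbf c),\quad
\mathbf c+\mu\tau(\mathbf e_l,\dots,\mathbf e_l),
\end{equation}
over all witnesses and all $l\in[n]$. It has at most $2nN^2$ elements. The
families of the last kind imitate noise. For $i\ne j$ and $k\in I_y$, put
\begin{gather*}
\phi_{ijk}(m)=\bigl(r_j(m)-R_j\Psi^ir_i(m)\bigr)_{\le k},\\
Q_{ijk}=\max_{\mathbf b\in\cB}|\phi_{ijk}(b^i)|.
\end{gather*}

\begin{proposition}\label{prop:probe}
In expected polynomial time one can find a convex combination $\mathbf a$ of
the elements of $\cB$ such that
\begin{equation}\label{eq:probe}
|\phi_{ijk}(a^i)|\ge\frac{Q_{ijk}}{16nN^4}
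\end{equation}
for all $i\ne j$ and all finite $k\in\{\hat T_{ij},n\}$.
\end{proposition}

\begin{proof}
Draw independent weights $\ell_{\mathbf b}$ uniformly from $[4N^2]$, and put
$\mathbf a=\sum\ell_{\mathbf b}\mathbf b/\sum\ell_{\mathbf b}$. The denominator
is at most $8nN^4$. Fix $(i,j,k)$, together with an element of $\cB$ and a
coordinate at which $Q_{ijk}$ is attained. Given the other weights, at most
one value of the weight of this element makes that coordinate of
$\sum\ell_{\mathbf b}\phi_{ijk}(b^i)$ smaller than $Q_{ijk}/2$ in absolute
value. As $\phi_{ijk}$ is affine, \eqref{eq:probe} fails with probability at
most $1/(4N^2)$. There are at most $2N^2$ inequalities, so all of them hold
with probability at least $1/2$. We check them and draw again if necessary.
\end{proof}

Fix a rational $\lambda\in(0,1]$ and use the threshold
$\sigma=2n\lambda\delta/\Gamma$ in \eqref{eq:confidence}. The controller is
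deterministic. For $k=1,\dots,n$ it proceeds as follows:
\begin{enumerate}
\item If $k\in I_y$, read $m_k$ and update $\hat\Theta_k$. Otherwise keep
$\hat\Theta_k=\hat\Theta_{k-1}$.
\item Select any $j\in\hat\Theta_k$, or $j=1$ if this set is empty.
\item Use the equation
\begin{equation}\label{eq:control}
m_k=a^j_k+\sum_{l\in I_y,\ l\le k}\Phi^j_{kl}\,\xi_l
\end{equation}
to compute the internal variable $\xi_k$ if $k\in I_y$, and the input $m_k$
if $k\in I_u$.
\end{enumerate}

We can now state the main result.

\begin{theorem}\label{thm:main}
In the matched case, with $\Gamma=(12nN)^7$, the following hold.
\begin{enumerate}
\item If \eqref{eq:LP} is infeasible for some $l$, no controller is
$\delta$-safe.
\item Otherwise the controller \eqref{eq:control} is
$(\lambda\delta/\Gamma)$-safe.
\item In the latter case, if $i$ is the true model and the noise level is at
most $\lambda\delta/\Gamma$, then $i\in\hat\Theta_n$, and every
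$j\in\hat\Theta_n$ satisfies
\begin{equation}\label{eq:gap}
\dist(g,\cG_j^0)\le\lambda|g|_2\qquad\forall g\in\cG_i^0.
\end{equation}
\end{enumerate}
The alternative is decided in deterministic polynomial time, and the
controller is constructed in expected polynomial time. For $\lambda=1$ this
is a $\Gamma$-approximate design.
\end{theorem}

\begin{proof}
Claim 1 is Theorem~\ref{thm:necessary}. The alternative is decided by
polynomially many linear programs. Their coefficients have polynomial size,
since only the equalities in \eqref{eq:M} change between rounds.
Proposition~\ref{prop:probe} completes the bound on the running time.

Fix the true model $i$ and noise of level $\lambda\delta/\Gamma$. We first
study the \emph{ideal run}, in which \eqref{eq:control} is always used with
$j=i$. Let $m$ and $z$ be its measured and true trajectories. Then
\begin{equation}\label{eq:ideal}
m=a^i+\Phi^i\xi,\qquad R_i\Phi^i\xi=r_i(m)-r_i(a^i).
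\end{equation}
By \eqref{eq:dist}, $|r_i(m)|_2\le\sigma$. In particular, $i$ is never
discarded.

\emph{a) The ideal run keeps the constraints.} By \eqref{eq:list}, we can
write
\[
a^i=(1-\mu')c^i+\mu'w+h,
\]
with $0\le\mu'\le\mu$, $w\in\cD_i$ and $|h|_1\le\mu\tau$. Hence
$|r_i(a^i)|\le N\eta+4\mu\tau\le\tau/(6n)$. Since $\sigma\le\tau/(12n)$,
\eqref{eq:inverse} and \eqref{eq:ideal} give $|\xi|\le\tau/(2n)$. With $n_y$
the cardinality of $I_y$,
\[
m-h=\mu'w+\sum_{l\in I_y}\sum_{\pm}
\Bigl(\frac{1-\mu'}{2n_y}\pm\frac{\xi_l}{2\tau}\Bigr)g_l^{\pm,i}.
\]
The coefficients are nonnegative and sum to one, so $m-h\in\cD_i$. Also
$|z-(m-h)|_1\le n\delta/\Gamma+\mu\tau\le\delta/2$.
Proposition~\ref{prop:D} gives $z\in\cC_i$.

\emph{b) A test for discarding a model.} Fix $j\ne i$ and a finite
$k\in\{\hat T_{ij},n\}$. Write $\phi=\phi_{ijk}$ and $Q=Q_{ijk}$. Let $L$, $E$
and $\gamma$ be as in Proposition~\ref{prop:align} for $\Psi=\Psi^i$. The
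linear part of $\phi$ is $E$. Comparing the first and last families in
\eqref{eq:list} bounds every entry of $E$ by $2Q/(\mu\tau)$. Therefore
\begin{equation}\label{eq:Qgamma}
Q\ge\frac{\mu\tau\gamma}{2n}.
\end{equation}
From \eqref{eq:ideal},
\[
r_j(m)_{\le k}=\phi(a^i)+L\,r_i(m)_{\le k}.
\]
Propositions~\ref{prop:align} and~\ref{prop:probe} then give
\begin{equation}\label{eq:reslower}
|r_j(m)_{\le k}|\ge\frac{Q}{16nN^4}-2(1+\gamma)\sigma.
\end{equation}
Put $\gamma'=\max\{\gamma,\lambda\alpha\}$. We claim that
\begin{equation}\label{eq:test}
Q\ge\frac{\mu\tau\gamma'}{2n}\quad\Longrightarrow\quad j\notin\hat\Theta_k.
\end{equation}
Indeed, $3+2\gamma\le5\gamma'/(\lambda\alpha)$. The right side of
\eqref{eq:reslower} thus exceeds $\sigma$ as soon as
\[
\sigma<\frac{\lambda\mu\tau\alpha}{160n^2N^4}
=\frac{\lambda\delta}{160\cdot64512\,n^6N^7}.
\]
This inequality holds because $320\cdot64512<12^7$.

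\emph{c) The schedule is met.} Let $k=\hat T_{ij}<\infty$. If
$\gamma\ge\alpha$, then \eqref{eq:Qgamma} and \eqref{eq:test} discard $j$.
Suppose that $\gamma<\alpha$, and let $w$ be the $i$th trajectory of the
witness $\mathbf w_{ij}$. The last entry of $\phi(w)$ equals
\[
r_{j,k}(w)-r_{i,k}(w)-\bigl((L-I)\,r_i(w)_{\le k}\bigr)_k.
\]
We have $|r_i(w)|_2\le2n\tau$. By \eqref{eq:witness} and
Proposition~\ref{prop:align},
\[
|\phi(w)|\ge\eta-14\alpha n\tau=\eta/2.
\]
The first two families in \eqref{eq:list} give $\mu|\phi(w)|\le2Q$. Hence
$Q\ge\mu\eta/4\ge\mu\tau\alpha/(2n)$, and \eqref{eq:test} applies again. So in
the ideal run every $j\ne i$ with $\hat T_{ij}<\infty$ is discarded by
coordinate $\hat T_{ij}$.

\emph{d) The actual run is the ideal run.} Assume that the two runs have the
same $m$ and $\xi$ before coordinate $k$. If $k\in I_y$, they receive the same
measurement $m_k$. In either case they have the same set $\hat\Theta_k$. By
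c), the selected model is $i$ or satisfies $\hat T_{ij}>k$. The equalities in
\eqref{eq:M} pass to $\mathbf a$ and to the rows of the matrices $\Phi^i$.
Thus \eqref{eq:control} is the same equation for $j$ as for $i$. By induction
the runs coincide, and a) proves claim 2.

\emph{e) The surviving models.} Take $k=n$ and $j\in\hat\Theta_n$ with
$j\ne i$. By \eqref{eq:Qgamma} and \eqref{eq:test}, $\gamma<\lambda\alpha$. If
$g\in\cG_i^0$, then $R_jg=Eg$. Hence
$\dist(g,\cG_j^0)\le|R_jg|_2\le\lambda|g|_2$.
\end{proof}

Actuator noise has a real role in this theorem. A controller that tolerates
it has left some slack in the input constraints, and our probing uses that
slack.

\subsection{Disturbances on the state}

We turn to the unmatched case. For $z\in\R^n$, let $\omega_i(z)$ collect the
initial error and the disturbances that make $z$ a trajectory of model $i$.
Let $\Lambda$ be a rational bound on all $\|[A_i(t)\ B_i(t)]\|$. Let $\kappa$ be
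the least number, not below $1$, such that
\[
\min_{\bar z\in\cG_i}|z-\bar z|\le\kappa\,|\omega_i(z)|
\qquad\forall i\in\Theta,\ z\in\R^n.
\]
In words, when the model and the disturbance are known, a unit disturbance
can be absorbed with states and inputs of size $\kappa$. This number involves
no adaptation.

\begin{corollary}\label{cor:unmatched}
In the unmatched case there is a
$4\kappa(1+\Lambda)\Gamma$-approximate design, with the running times of
Theorem~\ref{thm:main}. If the noise level and the threshold are multiplied
by $\lambda$, claim 3 of that theorem also holds.
\end{corollary}

\begin{proof}
Put $\delta_1=\delta/(2+2\Lambda)$ and
\[
\cC_i'=\{z:\ z+[-\delta_1,\delta_1]^n\subset\cC_i\}.
\]
This polyhedron is obtained by shifting the inequalities of $\cC_i$. Apply
Theorem~\ref{thm:main} to the sets $\cC'_i$ at the level $\delta_1$.

Let $m$ be a play of a controller that is $\delta$-safe in the unmatched case.
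If $\bar z\in\cG_i$ and $|m-\bar z|,|z-\bar z|\le\delta_1$, then
$|m-z|\le\delta$ and $|\omega_i(z)|\le(1+\Lambda)\delta_1\le\delta$. So
$z\in\cC_i$. This controller therefore satisfies \eqref{eq:safe} for $\cC'_i$
and $\delta_1$, and a report of infeasibility is correct.

Now use the returned controller at the unmatched level
$\delta_2=\lambda\delta_1/(2\kappa\Gamma)$. The true trajectory $z$ is within
$\kappa\delta_2\le\delta_1$ of some $\bar z\in\cG_i$, and
$|m-\bar z|\le\lambda\delta_1/\Gamma$. Theorem~\ref{thm:main}, applied to
$(m,\bar z)$, gives claim 3 and $\bar z\in\cC_i'$. Hence $z\in\cC_i$.
\end{proof}

\subsection{Stabilization}

We now obtain a dual-mode scheme like that of \cite{LEM}, in which each model
may have its own terminal gain.

\begin{assumption}\label{as:LTI}
The models are time-invariant and $f_i=0$. Gains $K_i$ and an integer
$\beta\ge2$ are given such that, with $F_i=A_i+B_iK_i$,
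\[
\|[A_i\ B_i]\|\le\beta,\quad\|K_i\|\le\beta,\quad
\sum_{t\ge0}\|F_i^t\|\le\beta.
\]
The constraints are $x(t)\in\mathbb X$ and $v(t)\in\mathbb U$, for polyhedra
that contain the unit cubes.
\end{assumption}

\begin{corollary}\label{cor:stable}
Consider the unmatched case under Assumption~\ref{as:LTI}, with
$H\ge1+12\beta\ln\beta$. Suppose that at the noise level $\delta$ some
controller keeps the constraints on the horizon and ensures
$|x(H)|\le1/(10\beta^5)$. Then one can construct, in expected polynomial time,
a controller that keeps the constraints for all $t\ge0$ at the noise level
\[
\delta'=\frac{\delta}{128\,n^2\beta^{10}\,\Gamma}.
\]
From time $H$ on, its closed loop is linear and input-to-state stable.
\end{corollary}

\begin{proof}
The feedback $K_i$ shows that $\kappa\le\beta^2$. Apply
Corollary~\ref{cor:unmatched}, including the terminal constraint, with
$\Lambda=\beta$ and $\lambda=1/(16n^2\beta^7)$. This covers the level
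$\delta'$. From time $H$ on, use $u=K_jy$ for one fixed $j\in\hat\Theta_n$.

Let $i$ be the true model and $\Delta=[A_i-A_j\ \ B_i-B_j]$. The pulse
response of model $i$ under $K_i$ is
\[
Z_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad
Z_t=\begin{bmatrix}I\\K_i\end{bmatrix}F_i^{t-1}B_i\quad(t\ge1).
\]
For $|b|\le1$, the sequence $Z_tb$ defines an element of $\cG_i^0$ with entries
bounded by $\beta^3$. Its error in the equation of model $j$ at time $t$ is
$\Delta Z_tb$. Hence \eqref{eq:gap} gives
$\|\Delta Z_t\|\le2\lambda n\beta^4$ for $t<H$.

The matrix $F_i$ contracts the norm $\sum_t|F_i^tx|$ by the factor
$1-1/\beta$, so $\|F_i^t\|\le\beta e^{-t/\beta}$. Consequently
\[
\sum_{t\ge0}\|\Delta Z_t\|
\le2\lambda n^2\beta^4+2\beta^5e^{-(H-1)/\beta}\le\frac1{4\beta^3}.
\]

Move the time origin to $H$. Let $s$ bound the initial state and all noise
signals. Let $X$ be the maximum of $|(x,v)|$ on any finite interval starting
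at this origin. The pair $(x,v)$ is the sum of two terms. One is the response
of model $i$ under $K_i$ to the initial state and $\omega$, which is bounded
by $\beta^2s$. The other is the convolution of $Z$ with $v-K_ix$. Thus
\[
|\Delta(x,v)|\le2\beta^3s+X/(2\beta^2).
\]
On the other hand,
\[
x(t+1)=F_jx+B_j(K_j\nu+\zeta)+\omega+\Delta(x,v).
\]
This gives $|x|\le4\beta^4s+X/(2\beta)$. Since $|v|\le\beta|x|+2\beta s$, we
get $X\le5\beta^5s+X/2$, that is, $X\le10\beta^5s$.

As $\omega$ is arbitrary, $A_i+B_iK_j$ is Schur stable, and input-to-state
stability follows. Finally, the terminal constraint can be met despite
$\omega(H-1)$, so $\delta'\le\delta\le1/(10\beta^5)$. We may therefore take
$s=1/(10\beta^5)$, which gives $X\le1$.
\end{proof}

\section{Examples and Limits}\label{sec:examples}

The results above lose a polynomial factor, lose a further factor $\kappa$ in
the unmatched case, and need the models to be listed. Three examples show
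that each restriction has a cause. Call a design \emph{efficient} if it
chooses between its two answers in deterministic polynomial time, as ours do.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $C>0$. Unless $\mathrm P=\mathrm{NP}$, there is
no efficient design
\begin{enumerate}
\item with factor $N^{1-\varepsilon}$ in the matched case;
\item with factor $\kappa^{1-\varepsilon}(nN)^C$ in the unmatched case, even
for $\Lambda=2$;
\item with any finite factor, if the list of models is replaced by a state
matrix that is affine in $\theta\in[-1,1]^d$, with $d$ part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1)} Take a graph on $[N]$ with chromatic number $\chi\ge2$. Let $H=2$ and
$q=N$. Model $i$ has a scalar measured state with $x(0)=x(2)=0$ and
$x(1)=v_i(0)$. Its constraints are $v(0)\in[0,1]^N$, $v_i(1)\ge1$, and
$v_j(1)\le-1$ for all neighbors $j$ of $i$.

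A $\delta$-safe controller must choose $u(0)\in[\delta,1-\delta]^N$. For
adjacent $i$ and $j$ it also needs $|u_i(0)-u_j(0)|>4\delta$. Otherwise both
models could give the same $y(1)$, although their last constraints are
incompatible. Hence $\lfloor(u_i(0)-\delta)/(4\delta)\rfloor$ is a proper
coloring, which implies $\delta\le1/(4\chi-2)$.

Conversely, let $\delta<1/(4\chi-2)$. Assign equally spaced points of
$[\delta,1-\delta]$ to the $\chi$ colors, and let $u_i(0)$ be the point of the
color of $i$. The spacing exceeds $4\delta$, so $y(1)$ reveals the color of
the true model. The input $u(1)$ that equals $2$ on this color and $-2$
elsewhere is safe.

The supremum of the tolerable noise levels is thus exactly $1/(4\chi-2)$.
Running a design with factor $\Gamma'$ at the levels $1/(4k-1)$, $k\in[N]$,
determines $\chi$ within a factor $2\Gamma'$. Zuckerman \cite{Zuckerman} proved
that approximating $\chi$ within $N^{1-\varepsilon'}$ is NP-hard for every
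$\varepsilon'>0$.

\emph{2)} Given distinct integers $t_1,\dots,t_N$ and $1\le d<N$, we ask
whether $d+1$ of them sum to zero. A polynomial-time answer would solve subset
sum for distinct positive integers, which is NP-complete \cite{Karp}: append
minus the target and try every $d$.

Following the reductions for degeneracy testing \cite{Khachiyan,Erickson}, put
\[
a_i=(t_i,\dots,t_i^{d-1},t_i^{d+1})\in\mathbb Z^d.
\]
Then $d+1$ of the rows $(1,a_i^\top)$ are dependent exactly when the
corresponding $t_i$ sum to zero. Indeed, a null vector is a nonzero multiple
of the polynomial $\prod(t-t_i)$ that has no term in $t^d$.

Let $W=(d+1)\max\{N,|t_1|,\dots,|t_N|\}^{d+1}$, and let $h$ be an integer to be
chosen. The state is $(s,o,c)\in\R^d\times\R\times\R^d$, with nominal initial
value zero. The input consists of $v_0,\dots,v_{d-1}\in\R^d$. The horizon is
$H=h+2$. Apart from the disturbances, model $i$ is
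\begin{gather*}
s(t+1)=2s(t)\quad(t<h),\qquad s(h+1)=s(h),\\
o(h+1)=a_i^\top s(h)/W,\\
c(H)=\Bigl(i^ds(h+1)-\sum_{l<d}i^lv_l(h+1)\Bigr)\Big/W,
\end{gather*}
and all other updates are zero. The only constraint is $|c(H)|\le1$. We may
take $\Lambda=2$, and the zero input shows that $\kappa\le2^{h+2}$.

Suppose that a zero-sum set exists. Then there is $s^*$ with $|s^*|=1$ for
which $a_i^\top s^*$ is constant on that set. Take $s(0)=\delta s^*$ and no
other noise. These $d+1$ models give the same measurements up to time $h+1$,
and so receive the same input. For a $\delta$-safe controller, one coordinate
of $Wc(H)$ is then a polynomial in $i$ of degree $d$, with leading coefficient
$\pm2^h\delta$, that is bounded by $W$ at $d+1$ integers. Lagrange's formula
gives
\[
\delta\le(d+1)W2^{-h}.
\]

Suppose that no zero-sum set exists. Let $\hat s$ and $\hat o$ be the
measurements at time $h+1$. Keep the models with
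$|\hat o-a_i^\top\hat s/W|\le4\delta$, which include the true one. If at most
$d$ remain, choose the input by interpolation so that
$\sum_{l<d}i^lu_l=i^d\hat s$ for all of them. Then $|c(H)|\le2\delta$.

If at least $d+1$ remain, then $d+1$ of their rows $(1,a_i^\top)$ form a
nonsingular integer matrix. It maps $(-W\hat o,\hat s)$ to a vector of norm at
most $4W\delta$. Cramer's rule gives $|\hat s|\le4(d+1)!\,W^{d+1}\delta$. The
zero input then yields $|c(H)|\le W'\delta$, where $W'=6(d+1)!\,W^{d+1}$. So a
$(1/W')$-safe controller exists.

Since $n=O(hd^2)$, some $h$ polynomial in the size of the input satisfies
\[
2^{(h+2)(1-\varepsilon)}(nN)^C<\frac{2^h}{(d+1)WW'}.
\]
A design with the stated factor, run at $\delta=1/W'$, then distinguishes the
two cases.

\emph{3)} This follows the standard argument for interval uncertainty
\cite{Nemirovskii}. Let $P$ be the Laplacian of a graph on $[d]$. In the matched
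case, take $B=0$, $x(0)=(1,0,0)\in\R\times\R^d\times\R$ and
\[
x(t+1)=\bigl(0,\ \theta x_1(t),\ \theta^\top Px_2(t)\bigr).
\]
Then $x_3(2)=\theta^\top P\theta$, whose maximum on the cube is four times the
size of a maximum cut. Consider the constraint $x_3(2)\le4k-1$. If there is no
cut of size at least $k$, every controller is safe at every noise level.
Otherwise no controller is safe at any level. Deciding which case occurs is
NP-hard.
\end{proof}

\section*{Conclusion}

For finitely many linear models with actuator and sensor noise, constrained
dual control on a finite horizon reduces to linear programming, at the price
of a polynomial factor in the noise. The arrival of information is computed
rather than assumed, and the online controller simply follows any model that
has not been falsified. With a measured state, disturbances on the state cost
the known-model gain in addition, and its exponent is optimal unless
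$\mathrm P=\mathrm{NP}$.

The factor $(12nN)^7$ is far too large for numerical use as it stands, and
the best exponent remains open. Our results also do not cover a continuum of
parameters by gridding, because the tolerated error decreases with $N$ faster
than the mesh. Theorem~\ref{thm:hard} excludes a polynomial-time extension to
parameter boxes of unbounded dimension, unless $\mathrm P=\mathrm{NP}$. The
case of a fixed dimension is open.

\end{document}
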